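# How Fast Culling Solves the Additive Search Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries the Culling genetic algorithm of Baum, Boneh and Garrett needs on the Additive Search Problem (ASP) with $N$ components and $L=o(N)$ alleles. They proved a bound of $O(NL\log N\log^2L)$ and conjectured $O(N\log^2N\log L)$. Later bounds for related algorithms also grow at least linearly in $L$. We show that $O(N\log N)$ queries suffice, even with substantial noise, and we prove the conjecture with a factor $\log N$ to spare. When $L\to\infty$, no choice of population sizes improves on the order $N\log N$. If the voting step is removed, so that the target must be bred, the optimal number of queries for $L\to\infty$ is $(\pi/2+o(1))N\log N\log^2L$. A population of fixed size then has a sharp threshold for success at $\sqrt{\pi NL/2}\,\log N$.

## 1 Introduction

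A Genetic Algorithm (GA) without mutation cannot recover an allele once it has been lost. A large population guards against such losses, but every member costs a query. This paper works out the resulting tradeoff for a basic algorithm and search problem.

In ASP there is a hidden target in $\{1,\dots,L\}^N$. The fitness $f(x)$ of a string is the number of components in which it agrees with the target. Baum, Boneh and Garrett [3] attack ASP by *Culling*: breed children from the whole population, discard those of less than mean fitness, and after each generation test the word obtained by a vote in each component.

For $N>L^2$, Theorem 7 of [3] shows that Culling succeeds with constant probability in $O(\sqrt N\log L)$ generations and $O(NL\log N\log^2L)$ queries. Conjecture 2 of [3], posed there as an open problem, asserts that a version called GA2 needs only $O(\sqrt N)$ generations and $O(N\log^2N\log L)$ queries.

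We remove the dependence on $L$ from the query bound. With a population of order $\sqrt{NL}\log N$, Culling succeeds in $O(\sqrt{N/L})$ generations and $O(N\log N)$ queries. For $L\to\infty$, both this population size and this number of queries are optimal up to constants. We also prove the conjecture, and show that GA2 in fact stops after $O(N\log N\log L)$ queries.

These bounds use the vote, which identifies the target long before the population resembles it. We therefore also ask what it costs to breed the target. The answer is $(\pi/2+o(1))N\log N\log^2L$ queries. The lower bound holds even when population sizes are chosen adaptively, with full knowledge of the run.

Culling is what is now called a univariate estimation-of-distribution algorithm, and ASP is now also known as categorical or $r$-valued OneMax. For $L=2$, bounds of order $N\log N$ are known for related algorithms [8, 14, 15]. For general $L$ the closest work concerns the compact GA. Hamano et al. [6] showed that it samples the target in $O(NL\log^2(NL))$ queries. Adak and Witt [1] improved this to $O(NL\log N\log L)$, the best earlier bound of this kind that we know of; see also [9]. Our bound without the vote uses the same notion of success and is smaller by a factor of order $L/\log L$.

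Our lower bounds concern Culling only. Unrestricted Mastermind strategies solve noiseless ASP in $\Theta(N\log L/\log N)$ queries [4, 11]. The non-genetic averaging algorithm of [3, §8] uses $O(N\log N)$ queries, and our analysis of the vote can be seen as showing that a much smaller population accumulates the same signal over many generations.

Several ideas in the proofs have precedents. The gain of order one standard deviation per generation appears in [3, 12]. The gambler's ruin model of Harik et al. [7] suggests the order $\sqrt{NL}\log N$ for a fixed population, and Lobo [10] studied varying population sizes in an idealized model. Treating a rare allele as a branching process is classical [5]. Our large deviation bound iterates a generating function as in [3, Lemma 9], but uses fractional linear estimates in the manner of Agresti [2]. We make these estimates work for $N$ interacting components under adaptive population sizes, and we prove a matching converse.

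§2 describes the algorithm and states the results. §3 analyzes selection and drift. §4 treats the vote and noise. §5 proves the conjecture. §6 finds the optimal population sizes without the vote, and §7 proves the lower bound with the vote. §8 concludes.

## 2 The Culling Algorithm

Throughout, $N\to\infty$ and $2\le L=o(N)$. Logarithms are natural, and "whp" means with probability $1-o(1)$.

To *breed* a child from a population, copy each component from an independently and uniformly chosen member. The *vote word* of a population has a most frequent allele in each component, with ties broken arbitrarily. Let $P_0$ be the set of all strings, so that breeding from $P_0$ simply produces a uniform string. For $t=0,1,\dots$ the algorithm does the following.

1. Choose an integer $M_t\ge1$. Let $\mu_t$ be the mean fitness of $P_t$, so that $\mu_0=N/L$.
2. Breed and query children of $P_t$, keeping those of fitness at least $\mu_t$, until $M_t$ have been kept. These form $P_{t+1}$. Stop as soon as a child is the target.
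3. Query the vote word of $P_{t+1}$, and stop if it is the target.

Culling *without the vote* omits step 3. A *schedule* is any rule for choosing $M_t$ from the history so far. In the analysis we ignore the instructions to stop and let the process continue.

We use the following notation.

1. $\mathcal F_t$ is the history up to the formation of $P_t$ and the choice of $M_t$.
2. $p_{t,i}$ is the frequency in $P_t$ of the correct allele at component $i$, and $p_t=\mu_t/N$ is the average of these frequencies. Without noise, $p_t$ never decreases.
3. $V_t=\sum_i p_{t,i}(1-p_{t,i})$ is the variance of the fitness of a child of $P_t$.
4. $A_t$ is the probability that such a child is kept, and $r_{t,i}$ is the probability that a kept child is correct at $i$.
5. $\gamma=\sqrt{2/\pi}$.
6. The *drift clock* is $\tau_t=\sum_{u<t}1/(M_up_u)$.

We also consider the noise model of [3, §6]. The oracle returns $f(x)+e(x)$, where the $e(x)$ are independent and identically distributed over strings, with mean $0$ and standard deviation $\sigma_e$. A child is then kept if its noisy fitness is at least $\theta_t$. Here $\theta_0=N/L$, and for $t\ge 1$, $\theta_t$ is the mean noisy fitness of $P_t$. There is no noise unless we say so.

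**Theorem 1** *Let $C_0=25000$, let $M_t=M\ge200\,C_0\sqrt{NL}\log N$ for all $t$, and put $H=\lceil C_0N\log N/M\rceil$. Whp the vote word of $P_H$ is the target, and it is reached in $O(N\log N+M)$ queries. For $M\le N^2$ this remains true under any noise with*
$$\sigma_e\le\tfrac1{10}\sqrt{N\tfrac1L\left(1-\tfrac1L\right)}.$$

The smallest permitted $M$ gives $O(\sqrt{N/L})$ generations and $O(N\log N)$ queries. We have not tried to optimize the constants in this theorem or the next.

**Theorem 2** *Let $L\to\infty$. Under any schedule, whp Culling does not find the target within $10^{-4}N\log N$ queries. There is also an absolute constant $c'>0$ such that, with a fixed population size $M\le c'\sqrt{NL}\log N$, whp it never finds the target.*

**Theorem 3** *Let $L\to\infty$, fix $0<\varepsilon<1$, and consider Culling without the vote.*

*(a) Some schedule whp breeds the target within $O_\varepsilon(\sqrt N)$ generations and $(\pi/2+\varepsilon)N\log N\log^2L$ queries. In this schedule $M_t$ depends on the history only through $\mu_t$.*

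*(b) Under any schedule, whp the target is not bred within $(\pi/2-\varepsilon)N\log N\log^2L$ queries.*

*(c) Let $M^*=\sqrt{\pi NL/2}\,\log N$ and let $M_t=M$ be fixed. If $M\ge(1+\varepsilon)M^*$, whp the target is bred within $O_\varepsilon(M\sqrt N)$ queries. If $M\le(1-\varepsilon)M^*$, whp it is never bred. Every fixed $M$ whp requires $\Omega(N\sqrt L\log N)$ queries.*

In our indexing, algorithm GA2 of [3] is Culling with the schedule
$$M_t=\left\lceil\max\{4(t-1)/p_t,\ \sqrt N\}\log^2N\right\rceil .$$
GA2 makes no stopping test at $t=0$, and our analysis of it uses none.

**Theorem 4** *Let $N>L^2$. Whp GA2 finds the target in $O(\sqrt{N/L})$ generations and $O(N\log N\log L)$ queries. Even without the vote, whp it finds the target in $O(\sqrt N)$ generations and $O(N\log^2N\log L)$ queries.*

### 2.1 Heuristic picture

The following sketch explains the constants. The proofs do not rely on it.

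While correct alleles are rare, selection multiplies their frequencies by about $1+\gamma/\sqrt{\mu_t}$ per generation. Each behaves like a branching process, and is lost by time $t$ with probability about $e^{-2/\tau_t}$. To retain all $N$ of them, the clock must stay below $2/\log N$.

Subject to this constraint, $\sum_tM_t$ is smallest when $M_t\propto p_t^{-1/2}$. Since $\sum_t p_t^{-1/2}\approx\gamma^{-1}\sqrt N\log L$, about $(\pi/4)N\log N\log^2L$ children must be kept. Twice as many must be bred.

## 3 Selection and Drift

We use the Berry–Esseen theorem and its local version for Bernoulli sums; see [13]. Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $V>0$. Then, for all real $y$ and all integers $k$,
$$\Pr[S\ge y]=\Phi\!\left(\frac{\mu-y}{\sqrt V}\right)+O(V^{-1/2}),\qquad \Pr[S=k]=\frac1{\sqrt V}\,\phi\!\left(\frac{k-\mu}{\sqrt V}\right)+O(V^{-1}).\tag{1}$$
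Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and the implied constants are absolute.

Condition on $\mathcal F_t$. Let $Z_i$ indicate that a child is correct at $i$, and let $S=\sum_iZ_i$. The child is kept when $S+e\ge\theta_t$. For now the noise $e$ is drawn afresh for every child, so the kept children are independent and identically distributed. The noiseless case is $e=0$ and $\theta_t=\mu_t$. Define
$$s_{t,i}=\Pr\big[S-Z_i=\lceil\theta_t-e\rceil-1\big]/A_t .$$
The first two parts of the next lemma refine [3, Lemma 8].

**Lemma 5** *(a) We have $r_{t,i}=p_{t,i}\big(1+s_{t,i}(1-p_{t,i})\big)$. A kept child carries a given wrong allele with probability at most that allele's frequency in $P_t$.*

*(b) Without noise, there is an absolute constant $V_*\ge1$ such that $V_t\ge V_*$ implies*
$$A_t=\tfrac12+O(V_t^{-1/2}),\qquad s_{t,i}=\gamma V_t^{-1/2}+O(V_t^{-1}),$$
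*and also $A_t\ge\frac13$ and $\frac12\le s_{t,i}\sqrt{V_t}\le1$.*

*(c) Without noise, $\operatorname{Var}(\mu_{t+1}\mid\mathcal F_t)\le\sum_ir_{t,i}(1-r_{t,i})/M_t$. Moreover, let $X_i=M_tp_{t+1,i}$. For $i\ne j$ and $\alpha,\beta\in[0,1]$, with $0^0=1$,*
$$E[\alpha^{X_i}\beta^{X_j}\mid\mathcal F_t]\le E[\alpha^{X_i}\mid\mathcal F_t]\,E[\beta^{X_j}\mid\mathcal F_t].$$

**Proof** Let $B_z=\Pr[S-Z_i+z+e\ge\theta_t]$ for $z=0,1$. Then $B_1-B_0=s_{t,i}A_t$ and $A_t=p_{t,i}B_1+(1-p_{t,i})B_0$. Hence $B_1/A_t=1+s_{t,i}(1-p_{t,i})$ and $B_0/A_t\le1$. Bayes' rule gives (a).

The variable $S-Z_i$ has variance in $[V_t-\frac14,V_t]$, and its mean is within $1$ of $\lceil\mu_t\rceil-1$. So (b) follows from (1), since $2\phi(0)=\gamma$.

For (c), let $F(n)=\Pr[S-Z_i-Z_j\ge n]$ and $k=\lceil\mu_t\rceil$. The sequence $F$ is log-concave, being a convolution of Bernoulli laws with the indicator of a half line. In a kept child, the probability of $(Z_i,Z_j)=(z,z')$ is proportional to $\Pr[Z_i=z]\Pr[Z_j=z']F(k-z-z')$. Since $F(k-2)F(k)\le F(k-1)^2$, the covariance of $Z_i$ and $Z_j$ in a kept child is at most zero. This gives the variance bound.

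Finally, $\operatorname{Cov}(\alpha^{Z_i},\beta^{Z_j})=(1-\alpha)(1-\beta)\operatorname{Cov}(Z_i,Z_j)\le0$ in a kept child. Multiplying over the $M_t$ kept children gives the last inequality. □

The next lemma compares a frequency with a growing reference value. A generation's contribution to the error is inversely proportional to the reference value at that time.

**Lemma 6** *Let $q_t$ be an adapted process with $q_0>0$ such that, given $\mathcal F_t$, $M_tq_{t+1}$ is binomial with parameters $M_t$ and $r_t$. Let $m_0=q_0$, and let $m_{t+1}>0$ be $\mathcal F_t$-measurable. Put $Y_t=q_t/m_t$ and $d_t=1/(M_tm_{t+1})$. Let $\nu$ be a bounded stopping time with $\sum_{t<\nu}d_t\le b$, where $b$ is not random.*

*(a) If $r_t/m_{t+1}\le Y_t$ for $t<\nu$, then for $y>1$,*
$$\Pr\Big[\max_{t\le\nu}Y_t\ge y\Big]\le\exp\big(-2(\sqrt y-1)^2/b\big).$$

*(b) If $r_t/m_{t+1}\ge Y_t$ for $t<\nu$, then for $0<y<1$,*
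$$\Pr\Big[\min_{t\le\nu}Y_t\le y\Big]\le\exp\big(-(1-\sqrt y)^2/(cb)\big)$$
*with $c=1$. If also $d_t\le\zeta b$ for $t<\nu$, one may take $c=\frac12+\zeta/\sqrt y$.*

**Proof** For $z>0$ let $h(z)=\frac1{1-e^{-z}}-\frac1z$. The elementary bounds $0\le\coth u-1/u\le\min\{1,u/3\}$, at $u=z/2$, give
$$\tfrac12\le h(z)\le\min\{1,\ \tfrac12+\tfrac z{12}\}.\tag{2}$$
Note that $Y_{t+1}$ is $d_t$ times a binomial variable, and that $M_tr_t=(r_t/m_{t+1})/d_t$.

For (b), take $a>cb$. Put $a_t=a-c\sum_{u<t}d_u$ and $z=d_t/a_{t+1}$. If $t<\nu$ and $h(z)\le c$, then
$$E[e^{-Y_{t+1}/a_{t+1}}\mid\mathcal F_t]\le e^{-M_tr_t(1-e^{-z})}\le\exp\left(-\frac{Y_t}{a_{t+1}+d_th(z)}\right)\le e^{-Y_t/a_t}.\tag{3}$$
The maximal inequality for nonnegative supermartingales bounds the probability in (b) by $\exp\big(-1/a+y/(a-cb)\big)$. The choice $a=cb/(1-\sqrt y)$ gives the claim.

It remains to check that $h(z)\le c$. This always holds for $c=1$. In the second case $a_{t+1}\ge b\sqrt y/2$, so $z\le2\zeta/\sqrt y$, and it follows from (2).

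For (a), put $a_t=a+\frac12\sum_{u<t}d_u$ and $z=d_t/a_{t+1}$. By (2), $1/(e^z-1)\ge1/z-\frac12=a_t/d_t$. Therefore
$$E[e^{Y_{t+1}/a_{t+1}}\mid\mathcal F_t]\le e^{M_tr_t(e^z-1)}\le e^{Y_t/a_t}.$$
The probability in (a) is thus at most $\exp\big(1/a-y/(a+b/2)\big)$. Take $a=b/(2(\sqrt y-1))$. □

For the correct allele at component $i$ we will normally use
$$m_{t,i}=\frac1L\prod_{u<t}\big(1+s_{u,i}(1-p_{u,i})\big),\qquad Y_{t,i}=\frac{p_{t,i}}{m_{t,i}},\qquad \tau_{t,i}=\sum_{u<t}\frac1{M_um_{u+1,i}}.$$
By Lemma 5(a), $r_{t,i}/m_{t+1,i}=Y_{t,i}$, so both parts of Lemma 6 apply. Since $\tau_{t+1,i}$ is $\mathcal F_t$-measurable, we may stop just before this clock exceeds $b$. For a wrong allele, Lemma 6(a) applies with $m_t=1/L$.

We will convert kept children into queries as follows.

**Lemma 7** *Whp, for every $n\ge N$, the number kept among the first $n$ children differs from the sum of their acceptance probabilities by at most $n^{2/3}$.*

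**Proof** The difference is a martingale with increments bounded by $1$. By Azuma's inequality the failure probability is at most $\sum_{n\ge N}2e^{-n^{1/3}/2}=o(1)$. □

Thus keeping the first $k$ children costs $O(k+N)$ queries if the acceptance probabilities are bounded below. It costs $(2+o(1))k$ queries if they are $\frac12+o(1)$ and $k\ge N$. Votes add one query per generation.

## 4 Culling with the Vote

The vote succeeds once every correct allele is slightly more frequent than its competitors. We show that this happens while all frequencies are still close to $1/L$.

**Lemma 8** *Let $H\le\frac1{100}\sqrt{N/L}$ be a positive integer. Let $\hat M_t$ be non-random numbers such that $M_t\ge\hat M_t>0$ whenever $p_t\le2/L$, and suppose that*
$$\sum_{t<H}\frac1{\hat M_t}\le\frac{H^2}{C_0N\log N}.$$
*Allow fresh noise with $\sigma_e$ as in Theorem 1. Then whp the vote word of $P_H$ is the target. Moreover whp, for all $t<H$, we have $A_t\ge1/9$ and no allele has frequency above $1.1/L$ in $P_t$.*

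**Proof** Put $v=V_0=N\frac1L(1-\frac1L)$, $\lambda=\sqrt{L/N}$ and $\kappa=H\lambda\le1/100$. Note that $v\to\infty$. Call $t$ *regular* if

- every allele has frequency at most $1.1/L$ in $P_t$,
- every correct allele has frequency at least $0.9/L$, and
- $|\theta_t-\mu_t|\le\sqrt v/2$.

Let $\nu$ be the smaller of $H$ and the first irregular time.

*Selection.* Let $t<\nu$. Then $0.9\sqrt v\le\sqrt{V_t}\le1.1\sqrt v$. By Chebyshev's inequality, $|e|\le\sqrt v/2$ with probability at least $0.96$, and in that case $|\theta_t-e-\mu_t|\le\sqrt v$. So (1) gives
$$A_t\ge0.96\,\Phi(-1/0.9)-o(1)\ge\tfrac19$$
and
$$\frac{0.96\,\phi(1/0.9)}{1.1}-o(1)\le A_ts_{t,i}\sqrt v\le\frac{\phi(0)}{0.9}+o(1).$$
Hence $\frac16\le s_{t,i}\sqrt v\le5$. Since $1-p_{t,i}\ge0.45$ and $\lambda\le v^{-1/2}\le\sqrt2\lambda$, we get $\lambda/14\le s_{t,i}(1-p_{t,i})\le8\lambda$. Consequently
$$1+t\lambda/14\le Lm_{t,i}\le e^{8\kappa}\qquad(t\le\nu).\tag{4}$$

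*The threshold.* For $t<\nu$, the noise of a kept child has second moment at most $\sigma_e^2/A_t\le0.09v$. Its mean is therefore at most $0.3\sqrt v$ in absolute value. Now $\theta_{t+1}-\mu_{t+1}$ is the average of $M_t$ independent such values. By Chebyshev's inequality it exceeds $\sqrt v/2$ in absolute value with probability at most $3/\hat M_t$. These probabilities sum to $o(1)$.

*Drift.* Apply Lemma 6 with $b=\kappa^2/(C_0\log N)$, which is at least $\sum_{t<H}L/\hat M_t$. Take $y=1\pm w$, where $w=\kappa/30$. Since $|\sqrt{1\pm w}-1|\ge w/3$, each failure probability is at most $e^{-w^2/(9b)}\le N^{-3}$. So whp, up to time $\nu$, every wrong allele has frequency below $(1+w)/L$, and $|Y_{t,i}-1|<w$ for all $i$.

On these events time $\nu$ is regular, by (4) and the inequality $(1+w)e^{8\kappa}<1.1$. Hence $\nu=H$. At that time every correct allele has frequency at least
$$(1-w)(1+\kappa/14)/L>(1+w)/L,$$
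so it wins the vote. □

**Proof of Theorem 1** Take $\hat M_t=M$. The definition of $H$ gives $H/M\le H^2/(C_0N\log N)$, and $H\sqrt{L/N}\le\frac1{200}+o(1)$. So Lemma 8 applies. By Lemma 7 the number of queries is whp $O(HM+N)=O(N\log N+M)$.

This proves the theorem without noise, and with fresh noise. Fresh noise can be coupled with the fixed noise $e(x)$ until some string is bred twice. While all frequencies are at most $1.1/L\le0.55$, a child equals any given string with probability at most $0.55^N$. The probability of such a repetition among the first $N^3$ children is at most $N^6\,0.55^N=o(1)$. For $M\le N^2$, whp fewer than $N^3$ children are needed. □

## 5 Running Time of GA2

To prove Theorem 4 we follow the population until it breeds the target. The analysis has two stages. Both lemmas hold for general schedules and will be used again.

### 5.1 While correct alleles are rare

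Fix a small constant $\delta>0$, assume $L>1/\delta$, and define
$$T=\min\{t:\ p_t\ge\delta\ \text{ or }\ \tau_t>3/\log N\}.$$
Constants implied by $O(\sqrt\delta)$ are absolute, and $N$ is taken large in terms of $\delta$.

**Lemma 9** *If $\delta$ is below an absolute constant, then under any schedule whp $T\le\sqrt N$ and the following hold for all $t<T$ and all $i$.*

*(a) We have $p_{t,i}\le10p_t$ and $s_{t,i}=(\gamma+O(\sqrt\delta))\mu_t^{-1/2}$. Both $m_{t,i}$ and $m_{t+1,i}$ equal $(1+O(\sqrt\delta))p_t$.*

*(b) If $\tau_{t+1}\le3/\log N$, then $\mu_{t+1}-\mu_t=(\gamma+O(\sqrt\delta))\sqrt{\mu_t}$.*

**Proof** We first identify two likely events.

Let $\mathcal E_1$ be the event that $Y_{t,i}<9$ whenever $t\le\sqrt N$ and $\tau_{t,i}\le4/\log N$. By Lemma 6(a), it fails with probability at most $N\cdot N^{-2}$.

Let $\mathcal E_2$ be the event that
$$\big|\mu_{t+1}-E[\mu_{t+1}\mid\mathcal F_t]\big|\le\mu_t/\sqrt N$$
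whenever $V_t\ge V_*$ and $\tau_{t+1}\le3/\log N$. These two conditions are $\mathcal F_t$-measurable. Under them, Lemma 5 bounds the conditional variance of $\mu_{t+1}$ by $2\mu_t/M_t$. The conditional probability of a violation is then at most $2/(M_tp_t)=2(\tau_{t+1}-\tau_t)$. Summing over $t$ shows that $\mathcal E_2$ fails with probability at most $6/\log N$.

On $\mathcal E_1\cap\mathcal E_2$ we prove $\max_ip_{t,i}\le10p_t$ by induction on $t<T$. Suppose this holds at all $u<t$. For such $u$ we have $V_u=\mu_u(1+O(p_u))\ge\mu_0/2$, which tends to infinity. Also $p_u\mu_u^{-1/2}\le N^{-1/2}$. Lemma 5 therefore gives
$$\frac{m_{u+1,i}}{m_{u,i}}=1+\frac\gamma{\sqrt{\mu_u}}+O\!\left(\frac1{\sqrt N}+\frac1{\mu_u}\right).\tag{5}$$
The ratio $E[\mu_{u+1}\mid\mathcal F_u]/\mu_u$ is a weighted average of the ratios in (5). Since $\tau_{u+1}\le\tau_t\le3/\log N$, the event $\mathcal E_2$ gives
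$$\frac{\mu_{u+1}}{\mu_u}=1+\frac\gamma{\sqrt{\mu_u}}+O\!\left(\frac1{\sqrt N}+\frac1{\mu_u}\right).\tag{6}$$

Both error terms are $O(\sqrt\delta)\mu_u^{-1/2}$. As $\gamma/2>1/3$, it follows that $\sqrt{\mu_{u+1}}-\sqrt{\mu_u}\ge\frac13$. Hence $t\le3\sqrt{\delta N}$ and
$$\sum_{u<t}\left(\frac1{\sqrt N}+\frac1{\mu_u}\right)\le3\sqrt\delta+\sum_{u\ge0}\big(\sqrt{\mu_0}+u/3\big)^{-2}=O(\sqrt\delta).$$

Divide (5) by (6) and multiply over time. Since $m_{0,i}=p_0$, we obtain $m_{u,i}=(1+O(\sqrt\delta))p_u$ for all $u\le t$. In particular
$$\tau_{t,i}\le(1+O(\sqrt\delta))\tau_t\le4/\log N.$$
Now $\mathcal E_1$ gives $p_{t,i}\le9m_{t,i}\le10p_t$, which completes the induction.

Thus (5) and the estimate for $s_{u,i}$ hold for every $u<T$, and (6) holds if in addition $\tau_{u+1}\le3/\log N$. This gives (a) and (b). Finally, $T\le3\sqrt{\delta N}+1\le\sqrt N$. □

We record some consequences, all valid on the event of Lemma 9. First,
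$$A_t=\tfrac12+o(1),\quad r_{t,i}\le20\delta\quad(t<T),\qquad\qquad \tau_{t,i}=(1+O(\sqrt\delta))\tau_t\quad(t\le T).\tag{7}$$
Next, let $t\le T$ with $\tau_t\le3/\log N$. Then $m_{t,i}=(1+O(\sqrt\delta))p_t$, also when $t=T$. Summing the increments of $\sqrt{\mu_u}$, $\log\mu_u$ and $\mu_u^{-1/2}$ given by (b), we get
$$t/3\le\sqrt{\mu_t}-\sqrt{\mu_0}\le t/2,\tag{8}$$
$$\sum_{u<t}\mu_u^{-1/2}=(1+O(\sqrt\delta))\,\gamma^{-1}\log(Lp_t),\tag{9}$$
$$\sum_{u<t}\mu_u^{-1}=(1+O(\sqrt\delta))\,2\gamma^{-1}\big(\mu_0^{-1/2}-\mu_t^{-1/2}\big).\tag{10}$$

### 5.2 Once correct alleles are common

The second stage follows the pattern of the analyses for $L=2$ in [14, 15].

**Lemma 10** *For every constant $\eta>0$ there is $C_\eta$ with the following property. Suppose that at a stopping time $t_0$ all $p_{t_0,i}\ge\eta$, and that $M_t\ge C_\eta\sqrt N\log N$ from then on. Given $\mathcal F_{t_0}$, whp the target is bred within $O_\eta(\sqrt N)$ further generations, and all but the last $\lceil\log N\rceil$ children of this stage have acceptance probability at least $\frac13$.*

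**Proof** Let $K=\lfloor16\sqrt{N/\eta}\rfloor+1$. Apply Lemma 6(b) for $K$ generations, with the constant reference value $p_{t_0,i}$ and $y=\frac14$. If $C_\eta$ is large we may take $b=1/(8\log N)$, which gives failure probability $N^{-2}$ per component. So whp all $p_{t,i}\ge\eta/4$ throughout these generations.

Put $D_t=N-\mu_t$. Suppose that all $p_{t,i}\ge\eta/4$ and that $V_t\ge V_*$. Then $V_t\ge\eta D_t/4$. By Lemma 5, $D_t-D_{t+1}$ has conditional mean at least $\sqrt{V_t}/2\ge\sqrt{\eta D_t}/4$, and conditional variance at most $D_t/M_t$. So it is at least $\sqrt{\eta D_t}/8$, except with probability $64/(\eta M_t)$. Over $K$ generations these exceptions have total probability $o(1)$.

In each unexceptional generation $\sqrt{D_t}$ falls by at least $\sqrt\eta/16$, which cannot happen $K$ times. So whp there is a first $t\in[t_0,t_0+K)$ with $V_t<V_*$. Each child of this $P_t$ is the target with probability
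$$\prod_ip_{t,i}\ge\exp\Big(-\sum_i\frac{1-p_{t,i}}{p_{t,i}}\Big)\ge e^{-16V_*/\eta^2}.$$
This is a positive constant, so whp one of the first $\lceil\log N\rceil$ children is the target. □

### 5.3 Proof of Theorem 4

Since $p_t\ge1/L>N^{-1/2}$, the schedule of GA2 ensures that
$$\tau_t\le\frac{2+\frac14(1+\log\sqrt N)}{\log^2N}\le\frac1{7\log N}\qquad(t\le\lceil\sqrt N\rceil).\tag{11}$$
Fix a sufficiently small absolute constant $\delta$.

*Without the vote.* First suppose $L>1/\delta$. By Lemma 9, (7) and (11), whp $p_T\ge\delta$ and all $\tau_{T,i}\le1/(6\log N)$. Lemma 6(b), with $y=\frac14$ and $b=1/(6\log N)$, has failure probability $N^{-3/2}$ per component. Hence whp
$$p_{t,i}\ge m_{t,i}/4\ge p_t/5\qquad\text{for all }t\le T\text{ and all }i.\tag{12}$$
Lemma 10 now applies at time $T$ with $\eta=\delta/5$. If $L\le1/\delta$, it applies at time $0$. In either case the target is whp bred in $O(\sqrt N)$ generations.

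In the first stage, (8) gives $t/p_t\le3N\mu_t^{-1/2}$. So (9) gives $\sum_{t<T}M_t=O(N\log^2N\log L)$. In the second stage $p_t\ge\delta$ and $t=O(\sqrt N)$, so $M_t=O(\sqrt N\log^2N)$. Lemma 7 gives the stated number of queries.

*With the vote.* Since $p_t\ge1/L$, the number of children kept in the first $H$ generations is
$$O\big((H^2L+H\sqrt N)\log^2N\big).\tag{13}$$
We distinguish three ranges of $L$. The absolute constant $c_1>0$ is chosen in the second.

*Case 1: $L\le\log N$.* Apply Lemma 8 with $\hat M_t=\sqrt N\log^2N$ and $H=\lceil C_0\sqrt N/\log N\rceil=o(\sqrt{N/L})$. Then (13) is $O(N\log N)$.

*Case 2: $\log N<L\le N^{c_1}$.* Take $\hat M_t=\max\{2(t-1)L,\sqrt N\}\log^2N$. Splitting the sum at $t=\sqrt N/L+2$ shows that
$$\sum_{t<\sqrt{N/L}}\frac1{\hat M_t}\le\frac{C_1\log L}{L\log^2N}$$
for an absolute constant $C_1$. Put
$$H=\left\lceil\sqrt{\frac{C_0C_1N\log L}{L\log N}}\,\right\rceil .$$
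For small $c_1$ we have $H\le\frac1{100}\sqrt{N/L}$, so Lemma 8 applies. As $L>\log N$, (13) is $O(N\log N\log L)$.

*Case 3: $L>N^{c_1}$.* Let $H$ be the first time with $p_H\ge252/L$. Whp $H\le T$, and then $H=O(\sqrt{N/L})$ by (8). By (12), every correct allele has frequency above $50/L$ in $P_H$.

For a wrong allele, use Lemma 6(a) with $\nu=\min\{H,\lceil\sqrt N\rceil\}$. By (11),
$$\sum_{t<\nu}L/M_t\le252\,\tau_\nu\le36/\log N.$$
So the allele reaches frequency $49/L$ by time $\nu$ with probability at most $N^{-2}$. There are fewer than $N^{3/2}$ wrong alleles, so whp the vote succeeds at time $H$. Here (13) is $O(N\log^2N)=O(N\log N\log L)$.

In all three cases the acceptance probabilities are whp bounded below, and Lemma 7 completes the proof. □

## 6 Optimal Population Sizes

Theorem 3 needs a converse to Lemma 6: some component really does fall behind. The components interact through both selection and the schedule. We handle this by constructing one martingale per component in such a way that the martingales are negatively correlated. Write $x_+=\max\{x,0\}$.

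**Lemma 11** *Let $0<\rho<\frac12$ and $a>0$. Let $\nu$ be a bounded stopping time such that $r_{t,i}\le\rho$ for all $t<\nu$ and all $i$. With probability at least $1-4R/N$, for every $t\le\nu$ there is a component $i$ with*
$$Y_{t,i}\le(1+a)\left(1-\frac{(\frac12-\rho)\tau_{t,i}}a\right)_+ .$$
*Here $R=e^{1/a}$. If $\tau_{\nu,i}\le b$ always holds for all $i$, one may instead take $R=e^{4b/a^2}$.*

**Proof** Put $c=\frac12-\rho$, $a_{t,i}=(a-c\tau_{t,i})_+$ and $W_{t,i}=\exp(-Y_{t,i}/a_{t,i})$. When $a_{t,i}=0$, interpret $W_{t,i}$ as the indicator of $Y_{t,i}=0$.

Fix $t<\nu$ and $i$. Write $r=r_{t,i}$, $d=\tau_{t+1,i}-\tau_{t,i}$ and $z=d/a_{t+1,i}\in(0,\infty]$. These are $\mathcal F_t$-measurable, and $W_{t+1,i}=(e^{-z})^{X_i}$ in the notation of Lemma 5(c). Using $\log(1-u)\ge-u/(1-u)$ and then (2),
$$\begin{aligned}
\bar W_{t,i}:=E[W_{t+1,i}\mid\mathcal F_t]&=\big(1-r(1-e^{-z})\big)^{M_t}\\
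&\ge\exp\left(-\frac{M_tr}{(1-e^{-z})^{-1}-r}\right)\\
&\ge\exp\left(-\frac{Y_{t,i}}{a_{t+1,i}+cd}\right)\ \ge\ W_{t,i}.
\end{aligned}$$
The last step uses $a_{t+1,i}+cd\ge a_{t,i}$.

Define $U_{0,i}=e^{-1/a}$, and $U_{t+1,i}=U_{t,i}W_{t+1,i}/\bar W_{t,i}$ for $t<\nu$. Keep $U_{t,i}$ constant after $\nu$. Each $U_{t,i}$ is a martingale, and by induction $0\le U_{t,i}\le W_{t,i}\le1$ for $t\le\nu$. By Lemma 5(c), $U_{t,i}U_{t,j}$ is a supermartingale for $i\ne j$. Therefore
$$\operatorname{Var}\Big(\sum_iU_{\nu,i}\Big)\le\sum_iE[U_{\nu,i}^2].$$

We claim that $E[U_{\nu,i}^2]\le Re^{-2/a}$. For the first value of $R$, use $U_{\nu,i}^2\le U_{\nu,i}$. For the second, note that
$$U_{\nu,i}^2\le e^{-2Y_{\nu,i}/a}\le\exp\left(-\frac{Y_{\nu,i}}{a/2+b-\tau_{\nu,i}}\right).$$
The right side is the stopped value of the supermartingale (3), taken with constant $1$ in place of $c$. Its mean is at most $e^{-1/(a/2+b)}\le e^{-2/a+4b/a^2}$. This proves the claim.

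By Kolmogorov's maximal inequality, with probability at least $1-4R/N$ we have $\sum_iU_{t,i}>\frac12Ne^{-1/a}$ for all $t$. Then for each $t\le\nu$ some $i$ has $W_{t,i}>\frac12e^{-1/a}$. For this $i$, $Y_{t,i}\le a_{t,i}(1/a+\log2)$, which implies the stated bound. □

Together, Lemmas 6 and 11 place the critical value of the clock at $2/\log N$.

**Lemma 12** *Let $L\to\infty$ and fix $0<\varepsilon<1$. For every sufficiently small $\delta$ there is $\eta=\eta(\varepsilon,\delta)>0$ such that the following hold.*

*(a) Suppose that $M_tp_t\ge\omega\log N$ whenever $p_t<\delta$, where $\omega=\omega(N)\to\infty$. Then whp $\tau_T\le(2-\varepsilon)/\log N$ implies $\min_ip_{T,i}\ge\eta$.*

*(b) Under any schedule, whp $\tau_T\ge(2+\varepsilon)/\log N$ implies $\min_ip_{T,i}=0$.*

**Proof** For (a), let $b=(2-\varepsilon/2)/\log N$. Choose $y>0$, and then $\zeta>0$, so small that
$$(1-\sqrt y)^2>\left(\tfrac12+\zeta/\sqrt y\right)(2-\varepsilon/2).$$
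For component $i$, stop at the first $t$ with $t\ge\sqrt N$, or $\tau_{t+1,i}>b$, or $\tau_{t+1,i}-\tau_{t,i}>\zeta b$. By Lemma 6(b), $Y_{t,i}$ falls to $y$ by this time with probability $o(1/N)$.

Suppose that the event of Lemma 9 holds and that $\tau_T\le(2-\varepsilon)/\log N$. Then none of these stopping times precedes $T$, and $p_T\ge\delta$. So, outside an event of probability $o(1)$, $p_{T,i}\ge ym_{T,i}\ge y\delta/2$ for all $i$.

For (b), use Lemma 11 with $\rho=20\delta$ and $a=(1+\varepsilon/4)/\log N$, so that $R=e^{1/a}=o(N)$. Let $\nu$ be the minimum of $T$, $\lceil\sqrt N\rceil$ and the first time some $r_{t,i}$ exceeds $\rho$. On the event of Lemma 9, $\nu=T$. If also $\tau_T\ge(2+\varepsilon)/\log N$, then (7) gives $(\frac12-\rho)\tau_{T,i}\ge a$ for all $i$, provided $\delta$ is small. Lemma 11 then gives $Y_{T,i}=0$ for some $i$. □

A lost allele never returns, so no later child or vote word can be the target. Also, a child of $P_t$ with $t<T$ is the target with probability $\prod_ip_{t,i}\le p_t^N\le\delta^N$. Hence
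$$\text{whp none of the first $N^2$ children is a target bred from some $P_t$ with $t<T$.}\tag{14}$$

**Proof of Theorem 3** Take $\delta$ small in terms of $\varepsilon$. In (a) and (b) it is enough to obtain the constants $\pi/2\pm O(\varepsilon)$.

(a) While $p_t<\delta$, use
$$M_t=\left\lceil\frac{1+\varepsilon}{2\gamma}\cdot\frac{N\log N\log L}{\sqrt{\mu_t}}\right\rceil .$$
Afterwards use $M_t=\lceil C_\eta\sqrt N\log N\rceil$, with $\eta$ from Lemma 12.

The hypothesis of Lemma 12(a) holds, so $\tau_T-\tau_{T-1}=o(1/\log N)$. By (9) at time $T-1$, whp
$$\tau_T\le\frac{2+O(\sqrt\delta)}{(1+\varepsilon)\log N}\le\frac{2-\varepsilon}{\log N}.$$
Lemmas 12(a) and 10 now show that whp the target is bred in $O_\varepsilon(\sqrt N)$ generations.

By (9) and the identity $1/(2\gamma^2)=\pi/4$,
$$\sum_{t<T}M_t\le\big(1+\varepsilon+O(\sqrt\delta)\big)\frac\pi4N\log N\log^2L .$$
By (7) and Lemma 7, the first stage uses $2+o(1)$ queries per kept child. The second stage keeps $O_\varepsilon(N\log N)$ children. By Lemmas 7 and 10 its cost is of lower order, since $L\to\infty$.

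(b) By (14) and Lemma 12(b), we need only consider the case $\tau_T<(2+\varepsilon)/\log N$, and bound from below the number of queries used to form $P_T$. In this case $p_T\ge\delta$. The Cauchy–Schwarz inequality and (9) give
$$\sum_{t<T}M_t\ \ge\ \frac{N}{\tau_T}\Big(\sum_{t<T}\mu_t^{-1/2}\Big)^2\ \ge\ \frac{1-O(\sqrt\delta)}{2+\varepsilon}\cdot\frac\pi2\,N\log N\log^2(\delta L).$$
The number of queries is $2+o(1)$ times the left side, and $\log(\delta L)\sim\log L$.

(c) For fixed $M$, (10) says that for $t\le T$ with $\tau_t\le3/\log N$,
$$\tau_t=(1+O(\sqrt\delta))\,\frac{2M^*}{M\log N}\Big(1-(Lp_t)^{-1/2}\Big).\tag{15}$$

Suppose $M\ge(1+\varepsilon)M^*$. Then $Mp_t\ge\sqrt{N/L}\log N$, so the hypothesis of Lemma 12(a) holds. As in (a), (15) at time $T-1$ gives $\tau_T\le(2-\varepsilon)/\log N$. Since $L\to\infty$, we also have $M\ge C_\eta\sqrt N\log N$. Lemmas 12(a), 10 and 7 give the upper bound.

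Suppose $M\le(1-\varepsilon)M^*$. Either $\tau_T>3/\log N$, or $p_T\ge\delta$ and (15) gives $\tau_T\ge(2+\varepsilon)/\log N$. So whp a correct allele is missing from $P_T$. Forming $P_T$ takes $O(M\sqrt N+N)=o(N^2)$ queries, so by (14) whp the target is never bred.

For the last assertion we may therefore assume $M>M^*/2$. Whp either a correct allele is missing from $P_T$, or $\tau_T\le3/\log N$ and $p_T\ge\delta$. In the second case (8) gives $T=\Omega(\sqrt N)$, so forming $P_T$ takes $\Omega(N\sqrt L\log N)$ queries. Now apply (14). □

## 7 A Lower Bound for the Vote

The vote might succeed before any allele is lost, so Theorem 2 needs a further argument. We show that, until order $N\log N$ queries have been spent, every generation has some correct allele with frequency below $1/L$.

**Proof of Theorem 2** Put $c_0=10^{-4}$. Fix a small absolute constant $\delta$ for which the arguments of §6 apply with $\varepsilon=\frac12$. We also take $\delta$ so small that, on the event of Lemma 9,
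$$s_{t,i}\le\mu_t^{-1/2},\quad r_{t,i}\le\tfrac16\quad(t<T),\qquad\qquad\tau_t/2\le\tau_{t,i}\le2\tau_t\quad(t\le T).$$
We work on that event.

Call $t$ *affordable* if $\sum_{u<t}M_u\le c_0N\log N$. Each of the first $c_0N\log N$ queries is a child or the vote word of some $P_t$ with $t$ affordable. For affordable $t$, the Cauchy–Schwarz inequality gives
$$\sum_{u<t}\mu_u^{-1/2}\le\Big(\frac{\tau_t}N\sum_{u<t}M_u\Big)^{1/2}\le\sqrt{c_0\tau_t\log N}.\tag{16}$$

Suppose $T$ is affordable. If $\tau_T\le3/\log N$, then $p_T\ge\delta$, and (9) contradicts (16) because $L\to\infty$. So $\tau_T>3/\log N$, and by Lemma 12(b) we may assume that a correct allele is missing from $P_T$. In view of (14), it remains to exclude a successful vote at an affordable time $t$ with $1\le t<T$.

At such a time, $1/(N\log N)\le L/M_0\le\tau_t\le3/\log N$. A successful vote requires $p_{t,i}\ge1/L$ for every $i$. By (16), it therefore requires
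$$Y_{t,i}\ge\frac1{Lm_{t,i}}\ge\exp\Big(-\sum_{u<t}\mu_u^{-1/2}\Big)\ge1-\frac{\sqrt{\tau_t\log N}}{100}\qquad\text{for all }i.\tag{17}$$

Consider the $O(\log N)$ values $b=6\cdot2^{-j}/\log N$, $j\ge0$, that are at least $1/(N\log N)$. For each, apply Lemma 11 with $\rho=\frac16$ and $a=4\sqrt{b/\log N}$. Stop at the first $u$ with $u\ge\sqrt N$, or $\max_ir_{u,i}>\frac16$, or $\max_i\tau_{u+1,i}>b$. We may take $R=e^{4b/a^2}=N^{1/4}$, so whp the conclusion of the lemma holds for all these $b$ at once.

Given $t$, choose $b$ with $2\tau_t\le b<4\tau_t$. The corresponding stopping time is at least $t$, and all $\tau_{t,i}\ge b/8$. So for large $N$ some $i$ has
$$Y_{t,i}\le(1+a)\Big(1-\frac b{24a}\Big)\le1-\Big(\frac1{96}-\frac4{\log N}\Big)\sqrt{b\log N}<1-\frac{\sqrt{\tau_t\log N}}{100}.$$
This contradicts (17), and proves the first assertion.

Now let $M\le c'\sqrt{NL}\log N$ be fixed, with $c'$ small. The proof of Theorem 3(c) shows that whp a correct allele is missing from $P_T$. For $t<T$, (15) and the bound $\tau_t\le3/\log N$ force $p_t\le2/L$. Hence $(T-1)L/(2M)\le\tau_{T-1}\le3/\log N$, and
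$$TM\le6c'^2N\log N+M .$$
We have $M=o(N\log N)$. By (7) and Lemma 7, for small $c'$ whp $P_T$ is formed in fewer than $c_0N\log N$ queries. By the first assertion, whp the target is not found before then. It cannot be found afterwards. □

## 8 Conclusion

Culling solves ASP in $O(N\log N)$ queries for every $L=o(N)$, and the conjecture of Baum, Boneh and Garrett holds both with and without the vote. The gain over earlier analyses comes from two facts. Selection is stronger when correct alleles are rare, and drift matters less as those alleles spread. The clock $\tau_t$ accounts for both. For large alphabets it determines the critical fixed population size and the optimal cost of breeding the target, including their leading constants.

Some questions remain open. Our lower bounds assume $L\to\infty$, and we have not determined the leading constant with the vote. We have treated noise only for the algorithm with the vote. It would also be interesting to know whether the same method gives $O(N\sqrt L\log N)$ queries for the compact GA of [1, 6].
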